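# When Fewer Planes Suffice: Piecewise-Linear Approximation of the Bilinear Term Beyond the Rate 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise linear (CPWL) approximations of $xy$ built on a mesh of $N$ cells have an error of order at least $1/N$. Ploussard, Usis, Iwakin and Pavičević conjectured that their approximation $g_n$, which is made of tangent planes, offers the best trade-off between pieces and error. In this paper, we show that the rate $1/N$ itself can be beaten when pieces are counted as distinct planes. First, we construct a CPWL function from $N$ tangent planes with maximum error $O(1/(N\sqrt{\log N}))$ and average error $O(1/(N\log N))$. Second, we prove that this average error has the optimal order among all functions with $N$ planes. Third, we prove that with tangent planes the maximum error is $\Omega(1/(N(\log N)^{\theta}))$ for some $\theta<1$, so the two errors have different orders in that class. Fourth, we show that a smooth bivariate function admits an error $o(1/N)$ exactly when its Hessian determinant is nowhere positive. Finally, when connected pieces are counted, the order $1/N$ is optimal, but the maximum error of $g_n$ can be multiplied asymptotically by $\sqrt3/2$.

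## 1 Introduction

Replacing a product of two variables by a CPWL function is a standard way to make a nonconvex model accessible to mixed-integer linear programming (MILP). After rescaling, the task is to approximate $f(x,y)=xy$ on $[0,1]^2$ with few linear pieces. Ploussard et al. [1] introduced a function $g_n$ with $N=2n(n+1)$ pieces, each lying on a different tangent plane of $f$. Its maximum error is $1/(16n^2)\sim1/(8N)$ and its average error is $1/(48n^2)\sim1/(24N)$. They conjectured that no CPWL function achieves a better trade-off.

Earlier work on saddle surfaces concerns the constant in front of $1/N$. Pottmann et al. [2] found the optimal interpolating triangulations. Atariah, Rote and Wintraecken [3] improved the constant by moving the vertices off the surface, and Burlacu, Hager and Hildebrand [4] optimized it for triangles without a continuity requirement. Duguet, Ngueveu and Lamothe [5] study the minimum number of pieces for general nonlinear functions. To our knowledge, no approximation of $xy$ with $N$ planes and error $o(1/N)$ was known.

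The size of a CPWL function is commonly measured in three ways: by its convex cells, by its connected pieces, or by its planes, that is, its distinct affine components [6]. The last count is the number of inputs of a max-min representation [7], and it is used to bound the size of neural networks [8]. The three counts coincide for $g_n$. We show that the conjecture is false for connected pieces, and false by an unbounded factor for planes. The best constant for convex cells is not addressed here.

Our contributions are the following.

- First, we construct a CPWL function with $N$ tangent planes, maximum error $O(1/(N\sqrt{\log N}))$ and average error $O(1/(N\log N))$ (Theorem 1).
- Second, we prove that the optimal average error with $N$ planes has order exactly $1/(N\log N)$ (Theorem 2).
- Third, we prove that tangent planes miss this order in the maximum error by a power of $\log N$ (Theorem 3).
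- Fourth, we determine which smooth functions admit such a gain (Theorem 4).
- Finally, we show that the gain requires planes to be reused on many separate pieces, and we improve on $g_n$ with connected pieces (Theorem 5).

Table 1 summarizes the results for $xy$. The exact power of the logarithm in the maximum error remains open.

**Table 1.** Approximation errors for $xy$ on $[0,1]^2$ as $N\to\infty$. Ranges are stated up to constant factors.

| Approximation | Maximum error | Average error |
|---|---|---|
| $g_n$ with $N$ pieces [1] | $\sim 1/(8N)$ | $\sim 1/(24N)$ |
| Best with $N$ connected pieces | $\Theta(1/N)$, at most $(\sqrt3/16+o(1))/N$ | $\Theta(1/N)$ |
| Best with $N$ tangent planes | between $\frac1{N(\log N)^\theta}$ and $\frac1{N\sqrt{\log N}}$ | $\Theta\big(\frac1{N\log N}\big)$ |
| Best with $N$ planes | between $\frac1{N\log N}$ and $\frac1{N\sqrt{\log N}}$ | $\Theta\big(\frac1{N\log N}\big)$ |

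Section 2 gives the construction and Section 3 the lower bounds. Section 4 treats smooth functions and connected pieces. Section 5 concludes.

## 2 CPWL approximation by tangent planes

In this section, we associate a CPWL function with any finite set of tangency points and bound its error pointwise. We then choose the points.

### 2.1 Expression of the CPWL function

**Definition 1.** A continuous function $g$ on $[0,1]^2$ is *CPWL* if the square is a finite union of convex polygons with nonempty interior on each of which $g$ is affine. The *planes* of $g$ are the distinct affine functions that occur. Its *connected pieces* are the components of the set of interior points near which $g$ is affine. Its *maximum error* and *average error* with respect to a function $F$ are $\max|F-g|$ and $\int_{[0,1]^2}|F-g|$.

Write $z=(x,y)$. The tangent plane of $f$ at $p=(u,v)$ is $\ell_p(z)=vx+uy-uv$, and

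$$f(z)-\ell_p(z)=(x-u)(y-v).\tag{1}$$

Thus $\ell_p$ is accurate to within $\varepsilon$ on a cross-shaped region whose area has order $\varepsilon\log(1/\varepsilon)$. A cell of $g_n$ uses an area of only $8\varepsilon$. Our aim is to use the arms of the cross as well.

Let $P\subset[0,1]^2$ be a finite set containing the four corners. The horizontal and vertical lines through $z$ bound four closed quadrants, each of which meets $P$. Put

$$e_P(z)=\max_{\text{quadrants }Q\text{ at }z}\ \ \min_{(u,v)\in P\cap Q}|x-u|\,|y-v|.$$

**Definition 2.** For $z\in[0,1]^2$, let $A(z)=\{p\in P:\ell_p(z)\ge f(z)-e_P(z)\}$. We define

$$g_P=\max_{z\in[0,1]^2}\ \min_{p\in A(z)}\ell_p .$$

The sets $A(z)$ are nonempty, and only finitely many of them are distinct. Hence $g_P$ is CPWL and has at most $|P|$ planes, all tangent to $f$. The next proof uses the two-point argument behind the lattice form of the Stone–Weierstrass theorem (compare [7]).

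**Lemma 1.** For all $z\in[0,1]^2$, we have $|f(z)-g_P(z)|\le e_P(z)$.

*Proof.* The term indexed by $z$ gives $g_P(z)\ge f(z)-e_P(z)$. For the other inequality, it suffices to find, for all $z$ and $z'=(x',y')$, a point $p\in A(z)$ with $\ell_p(z')\le f(z')+e_P(z')$.

Suppose $z'\ge z$ coordinatewise. Let $p$ attain the minimum in the southwest quadrant at $z$. Then $p\in A(z)$. Since $p\le z'$, equation (1) gives $\ell_p(z')\le f(z')$. If $z'\le z$, use the northeast quadrant at $z$.

Suppose $x'>x$ and $y'<y$. Let $p$ attain the minimum in the southeast quadrant at $z'$. Then $\ell_p(z')\le f(z')+e_P(z')$. Since $p$ is also southeast of $z$, equation (1) gives $\ell_p(z)\ge f(z)$, so $p\in A(z)$. If $x'<x$ and $y'>y$, use the northwest quadrant at $z'$. ∎

### 2.2 Choice of the tangency points

By symmetry, it is enough to serve one quadrant. For a finite set $P$ containing the origin, let

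$$d_P(z)=\min\{(x-u)(y-v):(u,v)\in P,\ u\le x,\ v\le y\}.$$

We start from a variant of the classical digit-reversal point set [9] and keep only the points whose binary words are nearly balanced. The proof that these suffice adapts the intermediate-value idea of Knuth's balanced codes [10].

We label the dyadic intervals $J_{a,i}=[i2^{-a},(i+1)2^{-a}]$ by the Gray code. The interval $J_{0,0}$ receives the empty word. If $J_{a,i}$ has label $\omega$, its left and right halves receive $\omega0$ and $\omega1$ when $i$ is even, and $\omega1$ and $\omega0$ when $i$ is odd. By induction:

- every word of length $a$ labels exactly one interval of length $2^{-a}$;
- the prefixes of a label are the labels of the dyadic intervals containing that interval;
- adjacent intervals of equal length have labels that differ in exactly one letter.

Let $\xi(\omega)$ be the left endpoint of the interval labelled $\omega$, and let $|\omega|$ be the number of ones in $\omega$. Let $T_1$ reverse a word, and let $T_2$ reverse it and exchange 0 and 1. Both maps are involutions.

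**Lemma 2.** For every even $m\ge2$, there is a set $P_m\subset[0,1]^2$ containing the origin such that $|P_m|\le21\cdot2^m/\sqrt m$ and $d_{P_m}\le2^{2-m}$ on $[0,1]^2$.

*Proof.* Let $B$ be the set of words $\omega$ of length $m$ with $\big||\omega|-m/2\big|\le2$. Let $P_m$ consist of the origin and the points

$$\big(\xi(\omega),\xi(T\omega)\big),\quad\big(\xi(\omega),0\big),\quad\big(0,\xi(T\omega)\big),\qquad\omega\in B,\ T\in\{T_1,T_2\}.$$

Each word contributes at most five points. Since $\binom m{m/2}\le0.8\cdot2^m/\sqrt m$, we get

$$|P_m|\le25\binom m{m/2}+1\le21\cdot2^m/\sqrt m.$$

Fix $(x,y)$. Let $\alpha$ and $\beta$ label intervals of length $2^{-m}$ containing $x$ and $y$. Since $|T_1\beta|+|T_2\beta|=m$, we can choose $T$ so that $m/2$ lies weakly between $|\alpha|$ and $|T\beta|$. Put $\gamma=T\beta$ and consider the words

$$\alpha_1\cdots\alpha_a\,\gamma_{a+1}\cdots\gamma_m,\qquad a=0,\dots,m.$$

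They run from $\gamma$ to $\alpha$, and the number of ones changes by at most one at each step. Fix an $a$ for which this number is $m/2$.

The word $\alpha_1\cdots\alpha_a$ labels an interval $J\ni x$ of length $2^{-a}$. The word $\gamma_{a+1}\cdots\gamma_m$ is the image under $T$ of the label of an interval $J'\ni y$ of length $2^{a-m}$. Replace each of $J$ and $J'$ by its left neighbour, if it has one. This changes at most two letters, so the resulting word $\omega$ belongs to $B$.

If $J$ has a left neighbour, let $u=\xi(\omega)$, which lies in that neighbour. Otherwise let $u=0$. In both cases $0\le x-u\le2^{1-a}$. In the same way, $v=\xi(T\omega)$ or $v=0$ satisfies $0\le y-v\le2^{1+a-m}$. The point $(u,v)$ belongs to $P_m$, and $(x-u)(y-v)\le2^{2-m}$. ∎

**Lemma 3.** For every $M\ge2$, there is a set $P'\subset[0,1]^2$ of at most $M+1$ points, containing the origin, with $\int d_{P'}=O(1/(M\log M))$.

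*Proof.* Take the origin and $M$ independent uniform points. The origin ensures $d_{P'}(z)\le xy$. For $0<t<xy$, the points $(u,v)\in[0,x]\times[0,y]$ with $(x-u)(y-v)\le t$ occupy an area $t(1+\log(xy/t))$. Therefore

$$\Pr[d_{P'}(z)>t]\le\exp\big(-Mt(1+\log(xy/t))\big)\le e^{-Mt}.$$

In particular, $\mathbb E\,d_{P'}(z)\le1/M$ for every $z$.

If $xy\ge M^{-1/2}$ and $t\le M^{-3/4}$, the probability is at most $\exp(-\frac14Mt\log M)$. For such $z$, integrating over $t$ gives

$$\mathbb E\,d_{P'}(z)\le\frac4{M\log M}+\frac{\exp(-M^{1/4})}M.$$

The remaining points $z$ occupy an area $M^{-1/2}(1+\frac12\log M)$. Hence $\mathbb E\int d_{P'}=O(1/(M\log M))$, and some outcome attains this bound. ∎

### 2.3 Approximation error

**Theorem 1.** For all sufficiently large $N$, there is a CPWL function $g$ with at most $N$ planes, all tangent to $f$, such that

$$\max|f-g|=O\Big(\frac1{N\sqrt{\log N}}\Big)\qquad\text{and}\qquad\int|f-g|=O\Big(\frac1{N\log N}\Big).$$

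*Proof.* Let $m$ be the largest even integer with $84\cdot2^m/\sqrt m\le N/2$. Then $2^m=\Theta(N\sqrt{\log N})$. Let $M=\lfloor N/8\rfloor-1$ and $P_0=P_m\cup P'$.

Let $\sigma$ range over the four maps generated by $x\mapsto1-x$ and $y\mapsto1-y$, and put $P=\bigcup_\sigma\sigma(P_0)$. This set contains the corners and has at most $N$ points. By Lemma 1,

$$|f(z)-g_P(z)|\le e_P(z)\le\max_\sigma d_{P_0}(\sigma z).$$

The right-hand side is at most $2^{2-m}$ by Lemma 2. Its integral is at most $4\int d_{P'}$, which Lemma 3 bounds. ∎

**Remark 1.** After scaling and periodic repetition, Lemma 2 covers the plane by translates of $\{|xy|\le1\}$ whose centers have density at most $84/\sqrt m$. This density tends to zero. In contrast, Davenport [11] proved that it is bounded below by a positive absolute constant when the centers form a lattice with no nonzero point on the axes. In a digital analogue of this covering problem, a saving by a constant factor appears in [12].

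**Remark 2.** Theorem 1 is asymptotic, and its constants are large. It does not give a smaller version of the MILP formulations of [1], which use a binary variable for each convex cell.

## 3 Lower bounds on the approximation error

This section shows that the average error in Theorem 1 is optimal, and that tangent planes cannot achieve the same order uniformly. Neither argument uses continuity.

### 3.1 Average error

**Theorem 2.** For $N\ge41$, every CPWL function with at most $N$ planes approximates $f$ with average error at least $1/(32N\log N)$. Consequently, the optimal average error is $\Theta(1/(N\log N))$.

*Proof.* For any affine function $\ell$, we can write $f-\ell=(x-u)(y-v)+w$ with constants $u,v,w$. For fixed $x\ne u$, the inequality $|f-\ell|\le t$ confines $y$ to an interval of length $2t/|x-u|$. So for $t\le1/4$, it holds on an area of at most

$$\int_0^1\min\Big(1,\frac{2t}{|x-u|}\Big)dx\le4t\Big(1+\log\frac1{4t}\Big).$$

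Take $t=1/(16N\log N)$. The $N$ planes together are within $t$ of $f$ on an area of at most

$$\frac{1+\log(4N\log N)}{4\log N}\le\frac12.$$

The average error is therefore at least $t/2$. Theorem 1 gives the matching upper bound. ∎

### 3.2 Maximum error

The cross around a tangency point consists of about $\log(1/\varepsilon)$ rectangles of equal area and different shapes. The area bound would be tight only if a constant fraction of these shapes were useful. We show by induction that a fixed fraction of the efficiency is lost each time the number of shapes is multiplied by four.

In this subsection, dyadic intervals are half-open, except that the last interval of each length contains 1. Fix $m\ge2$ and let $b=\lceil\log_2m\rceil+2$. For $0\le a\le m$, a *box of level $a$* is a dyadic rectangle of width $2^{-a}$ and height $2^{a-m}$. For $p\in[0,1]^2$, let $R_a(p)$ be the rectangle formed by the level-$a$ box containing $p$ and its at most eight neighbours. We also say that $R_a(p)$ has level $a$.

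Let $\Omega$ be the set of numbers $i2^{-m}\in[0,1)$ whose $m$ binary digits contain no $b$ consecutive equal digits. It has the following property.

> **(P)** If $x\in\Omega$ and $0\le a'\le a-b\le m-b$, then the dyadic interval of length $2^{-a}$ containing $x$ and both its neighbours lie in one dyadic interval of length $2^{-a'}$.

**Definition 3.** A *weighted cover of span $h$* consists of:

- a finite product measure $\pi$ on $\Omega\times\Omega$;
- finitely many points $p\in[0,1]^2$ with weights $w_p\ge0$;
- a finite family of rectangles that covers the support of $\pi$ and whose levels differ pairwise by at most $h$.

Each member of the family is either a rectangle $R_a(p)$ with $\pi(R_a(p))\le w_p$, or a box, which we call *spare*. Let $W=\sum_pw_p$, and let $V$ be the sum of the measures of the spare boxes. A pair of positive numbers $(L,K)$ is *valid for $h$* if, in every weighted cover of span $h$, the total mass of $\pi$ is at most $LW+KV$.

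**Lemma 4.** Let $c=10^{-6}$. If $(L,K)$ is valid for $h$ and $bK\le cL$, then $((4-c)L,2K)$ is valid for $4h$.

*Proof.* Suppose not, and normalize a counterexample so that $\pi$ has mass one. Let $\mu$ be the measure with mass $Lw_p$ at each $p$, and let $|\mu|=LW$. Then

$$(4-c)|\mu|+2KV<1.\tag{2}$$

Choose integers $0\le a_0\le\dots\le a_4\le m$, with $a_t-a_{t-1}\le h$, such that all levels lie in $[a_0,a_4]$. Assign each member to one *block* $t\in\{1,2,3,4\}$ for which its level lies in $[a_{t-1},a_t]$. For $s<t$, let $\mathcal C_{s,t}$ be the partition of the square into dyadic *cells* of width $2^{-a_s}$ and height $2^{a_t-m}$.

*Step 1: each block covers a union of product sets.* Let $\chi_t=1$ on a box of level $a_t$ if all support points of that box are covered by blocks $1,\dots,t$, and let $\chi_t=0$ otherwise. On the support, $\chi_0=0$ and $\chi_4=1$. Put

$$U_t=\{\chi_{t-1}=0,\ \chi_t=1\},\qquad D_t=\{\chi_{t-1}=1,\ \chi_t=0\}.$$

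Then

$$\sum_{t=1}^4\big(\pi(U_t)-\pi(D_t)\big)=1.\tag{3}$$

We claim that every support point $(x,y)\in U_t$ is covered by block $t$. Its box of level $a_{t-1}$ contains a support point $(x',y')$ missed by the earlier blocks. Those blocks consist of boxes of width at least $2^{-a_{t-1}}$, so they also miss $(x,y')$. This support point lies in the same box of level $a_t$ as $(x,y)$, so block $t$ covers it. Block $t$ consists of boxes of height at least $2^{a_{t-1}-m}$, so it also covers $(x,y)$.

On a cell $C\in\mathcal C_{t-1,t}$, the function $\chi_{t-1}$ depends only on $y$, and $\chi_t$ depends only on $x$. Hence $U_t\cap C$ is a product set.

*Step 2: all four blocks are nearly tight.* Let $S\subseteq U_t\cap C$ be a product set. We cover the restriction of $\pi$ to $S$ with block $t$, as follows. Keep the members $R_a(p)$ with $p\in C$, and the spare boxes inside $C$. For each member $R_a(p)$ with $p\notin C$, declare its boxes inside $C$ to be spare.

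By (P), these new spare boxes have measure zero unless $a<a_{t-1}+b$ or $a>a_t-b$. Their total measure over all $C$ is therefore at most $2bW$.

Let $r_t(C)$ be $K$ times the sum of the $\pi$-measures of all spare boxes used for $C$. Validity of $(L,K)$ gives

$$\pi(S)\le\sum_{p\in C}\lambda_pLw_p+r_t(C),\tag{4}$$

whenever the numbers $\lambda_p\ge0$ satisfy $\pi(S\cap R_a(p))\le\lambda_pw_p$ for the members $R_a(p)$ of block $t$. Moreover,

$$r:=\sum_{t,C}r_t(C)\le KV+8bKW\le KV+8c|\mu|.$$

Taking $S=U_t\cap C$ and $\lambda_p=1$ shows that each slack $\mu(C)+r_t(C)-\pi(U_t\cap C)$ is nonnegative. Let $\Sigma$ be the sum of these slacks over $t$ and $C$. By (3) and (2),

$$\Sigma+\sum_t\pi(D_t)+r=4|\mu|+2r-1<17c|\mu|<6c=:\delta.$$

It follows that, for each $t$,

$$r\le\delta,\qquad\pi(D_t)\le\delta,\qquad\sum_{C\in\mathcal C_{t-1,t}}\big|\mu(C)-\pi(U_t\cap C)\big|\le\delta.\tag{5}$$

Also $4|\mu|\ge1-r\ge1-\delta$.

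*Step 3: the first and last blocks constrain the middle ones.* Let $G$ be the union of the cells $C\in\mathcal C_{1,2}$ with $\pi(C\cap\{\chi_2=0\})\le\pi(C)/20$. We claim that

$$\pi(U_2\setminus G)\le25\sqrt\delta.\tag{6}$$

Within a cell of $\mathcal C_{1,2}$, the functions $\chi_1$ and $\chi_2$ are independent under $\pi$. Hence $\pi(U_1\setminus G)\le20\,\pi(D_2)$, and (5) gives

$$\pi(U_1\cap G)\ge|\mu|-21\delta.\tag{7}$$

Consider the rectangles $R$ that are formed by consecutive cells in one row of $\mathcal C_{1,2}$ and satisfy $\pi(R\setminus G)\le\sqrt\delta\,\pi(R)$. Let $H$ be their union. A minimal subfamily with the same union covers each point at most twice, so $\pi(H\setminus G)\le2\sqrt\delta$.

On a cell $C\in\mathcal C_{0,1}$, membership in $G$ depends only on $x$. Thus $S=U_1\cap G\cap C$ is a product set. Let $p\in C\setminus H$, and let $R_a(p)$ be a member of block 1. The horizontal side of $R_a(p)\cap C$ is a union of dyadic intervals of length $2^{-a_1}$. Its vertical side lies in the row of $\mathcal C_{1,2}$ containing $p$. Since $p\notin H$ and $\pi$ is a product measure,

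$$\pi(R_a(p)\cap C\cap G)\le(1-\sqrt\delta)\,\pi(R_a(p)\cap C).$$

We may therefore use $\lambda_p=1-\sqrt\delta$ in (4) for $p\notin H$, and $\lambda_p=1$ for $p\in H$. Summing over $C$ gives

$$\pi(U_1\cap G)\le|\mu|-\sqrt\delta\,\mu(H^c)+\delta.$$

Comparison with (7) yields $\mu(H^c)\le22\sqrt\delta$. By (5), $\pi(U_2\setminus H)\le22\sqrt\delta+\delta$. Adding $\pi(H\setminus G)$ proves (6).

Now let $G'$ be the union of the cells $C\in\mathcal C_{2,3}$ with $\pi(C\cap\{\chi_2=1\})\le\pi(C)/20$. Then $\pi(U_4\setminus G')\le20\,\pi(D_3)$. On each cell of $\mathcal C_{3,4}$, membership in $G'$ depends only on $y$. The same argument, with block 4 in place of block 1 and columns in place of rows, gives

$$\pi(U_3\setminus G')\le25\sqrt\delta.\tag{8}$$

*Step 4: contradiction.* Let $C\in\mathcal C_{1,3}$ have positive measure. The set $G\cap C$ is a union of horizontal strips of $C$, and $G'\cap C$ is a union of vertical strips. If their relative measures in $C$ are $s$ and $s'$, their intersection has relative measure $ss'$. Splitting this intersection according to the value of $\chi_2$ gives $ss'\le(s+s')/20$. Hence $\min(s,s')\le1/10$. With (6) and (8), we obtain

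$$\sum_{C\in\mathcal C_{1,3}}\min\{\pi(U_2\cap C),\pi(U_3\cap C)\}\le\frac1{10}+50\sqrt\delta<0.23.$$

The partition $\mathcal C_{1,3}$ is coarser than both $\mathcal C_{1,2}$ and $\mathcal C_{2,3}$. By (5), the same sum is at least $|\mu|-2\delta>0.24$. This is a contradiction. ∎

**Theorem 3.** There are absolute constants $\theta<1$ and $c'>0$ such that, for $N\ge2$, every CPWL function with at most $N$ planes, all tangent to $f$, has maximum error at least

$$\frac{c'}{N(\log N)^\theta}.$$

*Proof.* Let $\varepsilon$ be the maximum error. We may assume $\varepsilon\le1/8$. By (1), every $(x,y)\in[0,1]^2$ satisfies $|x-u||y-v|\le\varepsilon$ for one of the tangency points $p=(u,v)$. This remains true after projecting those points onto the square.

Choose $m$ with $2^{-m-2}<\varepsilon\le2^{-m-1}$. For such a pair $(x,y)$ and $p$, let $a\le m$ be the largest integer with $|x-u|\le2^{-a}$. Then $|y-v|\le2^{a-m}$, so $(x,y)\in R_a(p)$.

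Give each point of $\Omega$ the mass $2^{-m}$. By the union bound, $\Omega$ has mass at least $1-m2^{1-b}\ge1/2$. With the product measure, the rectangles $R_a(p)$ form a weighted cover of span $m$, with weights $w_p=9\cdot2^{-m}$ and no spare boxes.

The pair $(b/c,1)$ is valid for span 1, because each point $p$ then contributes at most two rectangles. By Lemma 4 and induction, $((4-c)^jb/c,\,2^j)$ is valid for span $4^j$. Choose $j$ with $m\le4^j<4m$, and let $\theta_0=\log_4(4-c)<1$. Then

$$\frac14\le\frac bc\,(4m)^{\theta_0}\cdot9N2^{-m}.$$

Fix $\theta\in(\theta_0,1)$. Since $b=O(\log m)$, we get $2^m=O(Nm^\theta)$. Hence $m=O(\log N)$ and $1/\varepsilon=O(N(\log N)^\theta)$. ∎

**Remark 3.** The bound also holds, with a smaller constant, for planes that become tangent after a vertical shift of size $O(\varepsilon)$.

## 4 Extensions

We now determine which functions allow the logarithmic gain, and what remains of it when every connected piece is counted.

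### 4.1 Extension to smooth functions

Let $E_N^{\max}(F)$ and $E_N^{\rm avg}(F)$ be the infima of the maximum and average errors over CPWL functions with at most $N$ planes. Constants in this subsection may depend on $F$.

**Lemma 5.** Let $F$ be of class $C^2$, and suppose that $\Delta=\det\nabla^2F(z_0)\ne0$ at an interior point $z_0$. There is a closed disc $D$ centered at $z_0$ with the following property. Uniformly over affine functions $\ell$ and $0<t<1/2$, the set $\{z\in D:|F-\ell|\le t\}$ has area $O(t)$ if $\Delta>0$, and area $O(t\log(1/t))$ if $\Delta<0$.

*Proof.* Put $\varphi=F-\ell$.

Suppose $\Delta>0$. After a change of sign, we may assume $\nabla^2F\succeq\kappa I$ on $D$ with $\kappa>0$. Use polar coordinates centered at the minimizer of $\varphi$ on $D$. Along each ray in $D$, we have $\partial_r\varphi\ge\kappa r$. So the integral of $r\,dr$ over the part of the ray where $|\varphi|\le t$ is at most $2t/\kappa$. The area is at most $4\pi t/\kappa$.

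Suppose $\Delta<0$. Rotate the axes so that $\nabla^2F(z_0)$ is diagonal. Choose $D$ so small that $F_{11}$ and $F_{22}$ do not vanish on it, and that $\|\nabla F(z)-\nabla F(z')\|_\infty\ge\kappa|z-z'|$ there for some $\kappa>0$.

On a line parallel to axis $i$, the derivative $\varphi_i$ is monotone. Hence $\{|\varphi_i|\ge\rho,\ |\varphi|\le t\}$ meets that line in a set of length at most $4t/\rho$. The set $\{\|\nabla\varphi\|_\infty\le2\rho\}$ has diameter at most $4\rho/\kappa$. So the part of $\{|\varphi|\le t\}$ where $\rho\le\|\nabla\varphi\|_\infty\le2\rho$ has area at most $32t/\kappa$.

The parts where $\|\nabla\varphi\|_\infty\le\sqrt t$ or $\|\nabla\varphi\|_\infty\ge1$ have area $O(t)$ by the same two estimates. Summing over the $O(\log(1/t))$ dyadic values of $\rho$ in between proves the claim. ∎

**Theorem 4.** Let $F\in C^3([0,1]^2)$.

a) If $\det\nabla^2F>0$ at some point, then $E_N^{\max}(F)$ and $E_N^{\rm avg}(F)$ are both $\Theta(1/N)$.

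b) If $\det\nabla^2F\le0$ everywhere, then

$$E_N^{\max}(F)=O\Big(\frac1{N\sqrt{\log N}}\Big)\qquad\text{and}\qquad E_N^{\rm avg}(F)=O\Big(\frac1{N\log N}\Big).$$

If, in addition, the determinant is not identically zero, then $E_N^{\rm avg}(F)=\Theta(1/(N\log N))$.

*Proof.* For the lower bounds, apply Lemma 5. Take $t$ to be a small multiple of $1/N$ in case (a), and of $1/(N\log N)$ in case (b). The error then exceeds $t$ on at least half of $D$. The upper bound in (a) follows from interpolation on a uniform triangulation.

For the upper bounds in (b), divide the domain into $n^2$ squares $S$ of side $1/n$. Let $z_S$ be the center of $S$. Let $S^+$ be the concentric square of side $2/n$, intersected with the domain. On $S^+$, the second-order Taylor polynomial $q_S$ at $z_S$ is within $O(n^{-3})$ of $F$.

Since the determinant is nonpositive, the quadratic part of $q_S$ is a difference of two squares. It is thus a product $L_1L_2$ of linear forms in $z-z_S$, with $|L_i|\le A/n$ on $S^+$ for a constant $A>0$. For a shift $\tau\in[0,1/2]^2$, put

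$$X_i=\frac14+\frac{n}{4A}L_i+\tau_i,\qquad i=1,2.$$

Then $X_i\in[0,1]$ on $S^+$, and $q_S=\ell+16A^2n^{-2}X_1X_2$ for an affine function $\ell$.

Let $g$ be the function of Theorem 1 with $M=\lfloor\sqrt n\rfloor$ planes, extended to $\mathbb R^2$ by its max-min formula. Define

$$g_S=\ell+16A^2n^{-2}\,g(X_1,X_2).$$

On $S^+$, we have $|F-g_S|=O(1/(n^2M\sqrt{\log M}))$. For fixed $z$ and uniform $\tau$, the point $(X_1,X_2)$ has density at most 4. So we can fix $\tau$ such that the average of $|F-g_S|$ over $S^+$ is $O(1/(n^2M\log M))$.

To join these functions continuously, put

$$\psi_S(z)=\Lambda\Big(\frac3{4n}-\|z-z_S\|_\infty\Big),\qquad\tilde g=\max_S\min(g_S,\psi_S),$$

where $\Lambda/(4n)$ exceeds every $|g_S|$ on the domain. Each $\psi_S$ has four planes. It is at least $\Lambda/(4n)$ on $S$ and at most $-\Lambda/(4n)$ outside $S^+$. For $z\in S$, it follows that

$$g_S(z)\le\tilde g(z)\le\max\{g_{S'}(z):z\in(S')^+\}.$$

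Therefore $\tilde g$ satisfies the same two error bounds up to a constant factor. It has at most $n^2(M+4)$ planes. Taking the largest $n$ for which this number is at most $N$ gives $n^2M=\Theta(N)$ and $\log M=\Theta(\log N)$. ∎

**Remark 4.** After rescaling the variables, case (b) includes products with arbitrary finite bounds and all indefinite bivariate quadratic functions.

### 4.2 Connected pieces

The lower bound below rests on a standard count with Euler's formula. The construction places its tangency points on the lattice that Atariah, Rote and Wintraecken [3] use for the vertices of their triangles.

**Theorem 5.** Every CPWL function with at most $N$ connected pieces approximates $f$ with average error $\Omega(1/N)$. There are such functions with maximum error at most

$$\Big(\frac{\sqrt3}{16}+o(1)\Big)\frac1N,$$

which is asymptotically $\sqrt3/2$ times the maximum error of $g_n$ with the same number of pieces.

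*Proof.* The creases of $g$ and the boundary of the square form a plane straight-line graph. Around an interior vertex, the gradient jumps are nonzero, are normal to the edges, and sum to zero. Such a vertex therefore has either two collinear edges or degree at least three.

Suppress all vertices with exactly two collinear edges. If $\nu$ vertices and $e$ edges remain, then $2e\ge3\nu-4$, since only the corners can have degree two. Euler's formula gives $e\le\nu+N-1$, so $\nu\le2N+2$. The graph extends to a triangulation with at most $4N+4$ triangles, and $g$ is affine on each.

On a fixed triangle of unit area, the $L^1$ distance from a quadratic function to the affine functions is a norm of its Hessian. It is thus at least a constant times the square root of the absolute Hessian determinant. By an affine change of variables, $\int_\Gamma|f-g|\ge c_0\,\mathrm{area}(\Gamma)^2$ on every triangle $\Gamma$ of the triangulation, with an absolute constant $c_0>0$. The Cauchy–Schwarz inequality gives $\int|f-g|\ge c_0/(4N+4)$.

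For the construction, let $X=(x+y)/2$ and $Y=(x-y)/2$, so that $f=X^2-Y^2$. For $\rho>0$, consider the nonconvex hexagon

$$B_\rho=\{(X,Y):|Y|\le\rho,\ \sqrt3\,|X|\le\rho+|Y|\}.$$

Its translates by the lattice generated by $(\sqrt3\rho,\rho)$ and $(0,2\rho)$ tile the plane. Indeed, at height $Y\in[0,\rho]$, consecutive tiles have half-widths $(\rho+Y)/\sqrt3$ and $(2\rho-Y)/\sqrt3$. These add up to the horizontal distance $\sqrt3\rho$ between their centers.

On the tile centered at $p$, let $g=\ell_p-\rho^2/4$. In the coordinates $(X,Y)$, the tangent planes at $(0,0)$ and $(\sqrt3\rho,\rho)$ agree on the line $\sqrt3X-Y=\rho$. Those at $(0,0)$ and $(0,2\rho)$ agree on $Y=\rho$. These lines contain the corresponding common edges, so $g$ is continuous by symmetry.

On $B_\rho$, we have

$$-\rho^2\le X^2-Y^2\le\frac{(\rho+|Y|)^2}3-Y^2\le\frac{\rho^2}2.$$

Hence $|f-g|\le3\rho^2/4$ everywhere.

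Each tile is a union of two trapezoids and has area $4\sqrt3\rho^2$ in the coordinates $(x,y)$. The restriction of $g$ to the unit square therefore has at most $1/(4\sqrt3\rho^2)+O(1/\rho)$ connected pieces. Choosing $\rho$ so that this bound equals $N$ proves the claim. ∎

## 5 Conclusion

We studied how accurately the bilinear term can be approximated with a given number of planes. The rate $1/N$ of mesh-based approximations is not optimal for this count. The optimal average error is $\Theta(1/(N\log N))$, and an explicit set of tangent planes achieves a maximum error of $O(1/(N\sqrt{\log N}))$. Among smooth functions, the gain occurs exactly when the Hessian determinant is nowhere positive. The conjecture of [1] therefore fails in order of magnitude when planes are counted. It also fails for the maximum error, by a constant factor, when connected pieces are counted.

Two questions remain. First, we have not determined the exact order of the maximum error. For tangent planes, the exponent of the logarithm is at least $1/2$ and strictly below $1$, and we conjecture that it equals $1/2$. For arbitrary planes, our bounds place it only in $[1/2,1]$. Second, we do not know whether $\sqrt3/16$ is the best constant for connected pieces.
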